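\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{An elementary proof of consistency and asymptotic normality for an efficient estimator of a two-dimensional chirp}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grover, Kundu and Mitra estimate a two-dimensional chirp by fitting one common one-dimensional chirp to the columns of the data and another to the rows. Their main theorem says that the estimators are strongly consistent and have the same normal limit as the least squares estimators. We give a short, self-contained proof that uses none of the earlier estimation theory for chirps. One application of Pythagoras' theorem gives consistency together with a rate, and two identities for a projection give the normal limit. The number of columns may be fixed or may grow at any speed. The original statement needs corrections for aliasing and at certain rational parameter values, and we supply them. The argument extends to the sequential estimators of a model with several components. There the normal limit holds after a deterministic recentring, which we show cannot in general be omitted.
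\end{abstract}

\section{Introduction}
The two-dimensional (2-D) chirp model describes an $M\times N$ array of observations by
\begin{equation}\label{model}
\begin{gathered}
y(m,n)=\sum_{k=1}^p\{A_k^0\cos\Phi_k(m,n)+B_k^0\sin\Phi_k(m,n)\}+X(m,n),\\
\Phi_k(m,n)=\alpha_k^0m+\beta_k^0m^2+\gamma_k^0n+\delta_k^0n^2 .
\end{gathered}
\end{equation}
The errors $X(m,n)$ are independent and identically distributed (i.i.d.). Even for $p=1$, computing the least squares estimators (LSEs) takes a four-dimensional search. Grover, Kundu and Mitra \cite{GKM} replace it by two searches in two dimensions. Their main result, Theorems 1--4 of \cite{GKM}, is that nothing is lost asymptotically. Their Theorems 5--9 extend this claim to a sequential procedure for $p>1$.

Kundu and Nandi \cite{KN} studied the consistency and asymptotic normality of the LSEs of a 1-D chirp. Lahiri et al.\ \cite{LKM} evaluated the limiting $4\times4$ covariance matrix using an estimate of Vinogradov, and Lahiri and Kundu \cite{LK} treated the 2-D LSEs. The proof in \cite{GKM} is a reduction to the 1-D theory. It takes consistency from a lemma of Wu \cite{Wu} and a proof in \cite{KN}, and it takes the limits of the score and the Hessian from \cite{LKM}. It also moves the Hessian from an intermediate point to the true value by continuity. Since the criterion changes with $M$, that step requires errors of order $o(M^{-1})$ in $\alpha$ and $o(M^{-2})$ in $\beta$, which is more than consistency. The later work of Shukla et al.\ \cite{SGKM} on a related estimator rests on the same 1-D theory. We know of no earlier proof that avoids it.

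This paper does three things.
\begin{enumerate}
\item It proves the one-component theorem from first principles, in Section \ref{prelim} and Appendix A. The only results quoted are Doob's inequalities, the Borel--Cantelli lemma and Lindeberg's theorem. Consistency and the required rate come from one argument, and no second derivative is computed. The limiting covariance is a multiple of the inverse covariance matrix of $(t,t^2)$, for $t$ uniform on $[0,1]$.
\item It corrects the statement. The parameters are identified only up to a reflection, some degenerate cases must be excluded, and at some rational multiples of $\pi$ the variance has an extra factor. Each correction is justified by an example.
\item It applies the same proof to the sequential estimators, outside a null set of parameters. It also shows that their limit law, as stated in \cite{GKM}, fails for almost every two-component model.
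\end{enumerate}

Several ingredients are borrowed. Lemma \ref{weyl} is a standard consequence of the differencing method of Weyl \cite{Weyl}; see \cite[Section 4]{GT} for general degree. Differencing the noise, and obtaining the rate before any Taylor expansion, go back to Walker \cite{Walker} and Hannan \cite{Hannan} for sinusoids; \cite{KN} has a uniform noise bound for chirps. Differentiating the projection is the device of Golub and Pereyra \cite{GP}. Aliasing of polynomial phases was described by McKilliam and Clarkson \cite{MC}.

Section \ref{prelim} collects three lemmas on 1-D chirps. Sections \ref{one} and \ref{many} state the results for one and for several components, and Section \ref{end} concludes. The theorems are proved in the appendices.

\section{Preliminary Results}\label{prelim}
Limits are taken along any sequence of pairs $(M,N)$ with $M\to\infty$. \emph{Fixed} means independent of $(M,N)$, and $C$ denotes fixed positive constants. Inner products and norms of vectors in $\mathbb C^M$ and of $M\times N$ arrays are averaged over the entries. For example, $\|X\|^2=(MN)^{-1}\sum X(m,n)^2$.

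For $\xi=(\alpha,\beta)$ and $u=(u_1,u_2)$ put
\[
e_\xi(m)=e^{i(\alpha m+\beta m^2)},\qquad D=\operatorname{diag}(M^{-1},M^{-2}),\qquad \theta_u(t)=u_1t+u_2t^2 .
\]
Functions of $t\in[0,1]$ are evaluated at $t=m/M$, so that $e_{\xi+uD}=e^{i\theta_u}e_\xi$. We write $\int$ for $\int_0^1dt$. An \emph{envelope} is a function $w:[0,1]\to\mathbb C$ with $|w|+|w'|\le C$. It may vary with $M$, $N$ and the column index, provided that $C$ does not.

Call $\xi$ \emph{rational} if $\xi\in\pi\mathbb Q^2$, and \emph{irrational} otherwise. For rational $\xi$ the sequence $e_\xi$ is periodic. If $e_\xi$ is constant on three consecutive integers, then $e_\xi\equiv1$ and $\xi\in\pi\Z^2$.

\subsection{Averages of a 1-D Chirp}
For $x\in\mathbb R^M$, extended by zero, put
\[
\Lambda_\xi(x)=\max_{K\le M}\Big|\sum_{m=1}^Kx_me_\xi(m)\Big|,\qquad x^{(h)}_m=x_mx_{m+h}.
\]
Summation by parts gives $|\sum_m w\,x\,e_\xi|\le C\Lambda_\xi(x)$ for every envelope $w$. Expanding the square gives
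\begin{equation}\label{diff}
\Lambda_\xi(x)^2\le\sum_mx_m^2+2\sum_{h=1}^{M-1}\Lambda_{(2\beta h,0)}(x^{(h)}).
\end{equation}

\begin{lemma}\label{weyl}
If $\Lambda_\xi(1,\dots,1)\ge aM$ with $a>0$, then $\xi=\eta+uD$, where $\eta\in(\pi/q)\Z^2$, and both the positive integer $q$ and $|u|$ are bounded in terms of $a$.
\end{lemma}
\begin{proof}
We may take $M$ large. The $h$-th term in \eqref{diff} is at most $\min(M,|\sin\beta h|^{-1})$. Hence at least $M/C$ values $h<M$ have $\beta h\in\pi\Z+O(1/M)$. Two of them differ by some $q\le C$, so $\beta=\pi l/q+b$ with $l\in\Z$ and $b=O(1/M)$. For all these $h$, the numbers $bh$ are bounded and lie within $O(1/M)$ of $(\pi/q)\Z$. A positive proportion therefore lie within $O(1/M)$ of one point, which forces $b=O(M^{-2})$. Now $e^{ibm^2}$ is an envelope, and $e^{i\pi lm^2/q}$ has period $2q$. Summing by parts on each residue class modulo $2q$ gives $aM\le C|\sin q\alpha|^{-1}$. Thus $\alpha\in(\pi/q)\Z+O(1/M)$.
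\end{proof}

Let $g(\xi)$ be the mean of $e_\xi$ over a period if $\xi$ is rational, and $0$ otherwise. Then $|g(\xi)|<1$ unless $e_\xi\equiv1$. For fixed $\xi$, uniformly over envelopes,
\begin{equation}\label{avg}
\frac1M\sum_{m=1}^Mw(m/M)\,e_\xi(m)=g(\xi)\int w+o(1).
\end{equation}
This follows from Lemma \ref{weyl} for irrational $\xi$, and from Riemann sums on residue classes for rational $\xi$. Since $2(\re z)^2=|z|^2+\re z^2$, we also have
\begin{equation}\label{gram}
\|\re(we_\xi)\|^2\ge\lambda(\xi)\int|w|^2+o(1),\qquad\lambda(\xi)=\tfrac12(1-|g(2\xi)|).
\end{equation}
On $(0,\pi)^2$ we have $\lambda>0$, except at the \emph{centre} $(\pi/2,\pi/2)$.

\subsection{Projections on a 1-D Chirp}
Let $V_\xi=\{\re(ce_\xi):c\in\mathbb C\}\subset\mathbb R^M$. Let $P_\xi$ be the orthogonal projection on $V_\xi$, applied to arrays column by column. A unit vector of $V_\xi$ may need a very large coefficient $c$. The next lemma replaces that coefficient by an envelope.

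\begin{lemma}\label{env}
For large $M$, every unit vector of every $V_\xi$ equals $\re(we_\xi)$ for an envelope $w$ whose bound is an absolute constant.
\end{lemma}
\begin{proof}
Otherwise there are unit vectors $x=r\sin\phi$, with $r>0$, $\phi(m)=\psi+\alpha m+\beta m^2$ and $M\to\infty$, for which the best bound tends to infinity. In particular $r\to\infty$, so $\|e^{2i\phi}-1\|=2/r\to0$. By Lemma \ref{weyl}, along a subsequence $e^{2i\phi}=e_\eta e^{i\theta}$, where $\eta$ is fixed and the real quadratic polynomials $\theta(t)$ converge. By \eqref{avg}, $g(\eta)\int e^{i\theta}\to1$. So $e_\eta\equiv1$ and, after subtracting a multiple of $2\pi$, $\theta\to0$. Then $r\|\theta\|\to2$, so $r\theta$ has bounded coefficients and $r(1-e^{-i\theta})$ is an envelope. But $x=r(1-e^{-i\theta})e^{i\psi}e_\xi/2i$, a contradiction.
\end{proof}

\begin{assumption}\label{A1}
The $X(m,n)$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and finite fourth moment.
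\end{assumption}

\begin{lemma}\label{noise}
Under Assumption \ref{A1}, $\sup_{N\ge1}\sup_\xi\|P_\xi X\|\to0$ almost surely as $M\to\infty$.
\end{lemma}
\begin{proof}
Let $x$ be the $n$-th column of $X$ and put $U_{M,n}=\sup_\xi\Lambda_\xi(x)^2$. For $h,k\ge1$, the products $x_mx_{m+h}x_{m+k}x_{m+h+k}$ are martingale differences in $m$ with bounded variance. By Doob's inequality, the largest modulus of their partial sums has mean $O(M^{1/2})$. Applying \eqref{diff} twice, we get
\[
\E\sup_a\Lambda_{(a,0)}(x^{(h)})^2\le CM^{3/2},\qquad \E U_{M,n}\le CM^{7/4}.
\]
By Lemma \ref{env} and summation by parts, $\|P_\xi X\|^2\le CM^{-2}N^{-1}\sum_{n\le N}U_{M,n}$. Averages of i.i.d.\ variables form a reverse martingale, so for every $a>0$,
\[
\Pr\Big(\sup_NN^{-1}\sum_{n\le N}U_{M,n}>aM^2\Big)\le CM^{-1/4}/a .
\]
The Borel--Cantelli lemma settles $M=2^j$. The other $M$ follow because $U_{M,n}$ increases with $M$.
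\end{proof}

\section{One-Component 2-D Chirp Model}\label{one}
Let $p=1$. Put $c^0=A^0-iB^0$, $\xi^0=(\alpha^0,\beta^0)$ and $\zeta^0=(\gamma^0,\delta^0)$. The data array is $Y=S+X$, where
\[
S(m,n)=\re\{c^0e_{\xi^0}(m)e_{\zeta^0}(n)\}.
\]

\subsection{Methodology}
The columns of $S$ lie in $V_{\xi^0}$. The estimator $\hat\xi=(\hat\alpha,\hat\beta)$ of \cite{GKM} minimises
\[
R(\xi)=\|Y-P_\xi Y\|^2=\|Y\|^2-\|P_\xi Y\|^2
\]
over $(0,\pi)^2$. We shall see that, almost surely, the minimum is attained for all large $M$. The estimator $\hat\zeta$ is obtained in the same way from $Y^\top$. Each result on $\hat\xi$ therefore gives the corresponding result on $\hat\zeta$ by transposition.

\begin{assumption}\label{A2}
$c^0\ne0$ and $\xi^0,\zeta^0\in(0,\pi)^2$.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are those of \cite{GKM}, without the bound on the amplitudes. They do not identify $\xi^0$, for two reasons.

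First, $m+m^2$ is even, so the \emph{mirror image} $\xi'=(\pi,\pi)-\xi$ satisfies $e_{\xi'}=\overline{e_\xi}$. Thus $R(\xi')=R(\xi)$, and minimisers come in pairs. \emph{We always take the member of the pair nearer to the true value.} When $\beta^0<\pi/2$, this amounts asymptotically to searching over $\beta\le\pi/2$, the range used in \cite{SGKM}.

Second, for all integers $m$,
\[
2\cos\{\tfrac\pi6(m+m^2)+\tfrac\pi3\}=\cos\{\tfrac\pi2(m+m^2)\}.
\]
So if $N=1$, or if $\zeta^0$ is the centre, the values $\xi^0=(\pi/6,\pi/6)$ and $\xi^0=(\pi/2,\pi/2)$ can generate identical data. No estimator is consistent at both. The following condition excludes such coincidences.

\begin{assumption}\label{A3}
Either $\xi^0$ is irrational, or $N\ge3$ and neither $\xi^0$ nor $\zeta^0$ is the centre.
\end{assumption}

\subsection{Consistency}
\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, almost surely and uniformly in $N$,
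\[
M(\hat\alpha-\alpha^0)\to0\quad\text{and}\quad M^2(\hat\beta-\beta^0)\to0\qquad\text{as }M\to\infty.
\]
\end{theorem}
\noindent The proof is in Appendix A.

\subsection{Asymptotic Distribution}
Put $D_1=(MN)^{-1/2}D$ and
\[
\Sigma=\frac2{|c^0|^2}\begin{bmatrix}96&-90\\-90&90\end{bmatrix},\qquad
\kappa_{MN}=1-\re\Big\{\frac{(c^0)^2}{|c^0|^2MN}\sum_{m,n}e_{2\xi^0}(m)e_{2\zeta^0}(n)\Big\}.
\]
\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A3}, as $M\to\infty$ with $N$ fixed or varying in any way,
\[
\sqrt{\kappa_{MN}}\;(\hat\xi-\xi^0)D_1^{-1}\xrightarrow{d}\mathcal N_2(0,2\sigma^2\Sigma).
\]
Moreover, $\kappa_{MN}\to1$ if $\xi^0$ is irrational, or if $\zeta^0$ is irrational and $N\to\infty$.
\end{theorem}
\noindent The proof is in Appendix A.

The limit law stated in \cite{GKM} is the one above without $\kappa_{MN}$. Under our assumptions it therefore holds exactly when $\kappa_{MN}\to1$, which can fail only for countably many $\xi^0$. It does fail for $\xi^0=\zeta^0=(\pi/3,\pi/3)$ and $B^0=0$. There $g(2\xi^0)=e^{-i\pi/6}/\sqrt3$, so $\kappa_{MN}\to5/6$ as $M,N\to\infty$.

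\section{Multiple-Component 2-D Chirp Model}\label{many}
Write \eqref{model} as $Y=S_1+\dots+S_p+X$, where $S_k$ has parameters $(c_k^0,\xi_k^0,\zeta_k^0)$.

\subsection{Sequential Algorithm}
The procedure of \cite{GKM} starts from $Y_1=Y$ and repeats three steps for $k=1,\dots,p$.
\begin{description}
\item[Step 1:] Compute $\hat\xi_k$ and $\hat\zeta_k$ from $Y_k$ as in Section \ref{one}, with the same convention on mirror images.
\item[Step 2:] Fit $\re\{c\,e_{\hat\xi_k}(m)e_{\hat\zeta_k}(n)\}$ to $Y_k$ by linear least squares, obtaining $\hat c_k$.
\item[Step 3:] Let $Y_{k+1}$ be the residual.
\end{description}

\begin{assumption}\label{A4}
$|c_1^0|>\dots>|c_p^0|>0$, and all $\xi_k^0,\zeta_k^0$ lie in $(0,\pi)^2$. Any two of the $2p$ points $\pm\xi_k^0$ have an irrational difference, and the same holds for the points $\pm\zeta_k^0$.
\end{assumption}

This excludes a null set of the parameters allowed in \cite{GKM}, where the points need only be distinct. Distinctness is not enough. Let $p=3$ and $\xi_3^0-\xi_2^0=(0,\pi/2)$, with the frequencies and rates otherwise generic. By \eqref{avg}, $2\|P_{\xi_2^0}Y\|^2\to|c_2^0|^2+|c_3^0|^2/2$ as $M,N\to\infty$. By Lemmas \ref{weyl}--\ref{noise}, $\limsup2\|P_\xi Y\|^2\le|c_1^0|^2$ whenever $\xi\to\xi_1^0$. So $\hat\xi_1$ is inconsistent if the three moduli $|c_k^0|$ are close.

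\subsection{Consistency}
Put $\hat u_k=(\hat\xi_k-\xi_k^0)\operatorname{diag}(M,M^2)$ and $\hat v_k=(\hat\zeta_k-\zeta_k^0)\operatorname{diag}(N,N^2)$.
\begin{theorem}\label{T3}
Under Assumptions \ref{A1} and \ref{A4}, for $k\le p$, we have $(\hat c_k,\hat u_k,\hat v_k)\to(c_k^0,0,0)$ almost surely as $\min(M,N)\to\infty$. For $\hat u_1$ it suffices that $M\to\infty$.
\end{theorem}
\noindent The proof is in Appendix B. For $k\ge2$, the proof in \cite{GKM} also lets both dimensions grow.

\subsection{Asymptotic Distribution}
Let $\xi_k^*$ be the non-random output of the algorithm on the noise-free array $S_1+\dots+S_p$. Let $\Sigma_k$ be $\Sigma$ with $c_k^0$ in place of $c^0$.
\begin{theorem}\label{T4}
Under Assumptions \ref{A1} and \ref{A4}, for $k\le p$,
\[
(\hat\xi_k-\xi_k^*)D_1^{-1}\xrightarrow{d}\mathcal N_2(0,2\sigma^2\Sigma_k)\qquad\text{as }\min(M,N)\to\infty .
\]
For $k=1$ it suffices that $M\to\infty$.
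\end{theorem}

Theorem 8 of \cite{GKM} has $\xi_k^0$ in place of $\xi_k^*$. As noted there, the underlying 1-D result rests on a number-theoretic conjecture. The statement with $\xi_k^0$ is false.

\begin{theorem}\label{T5}
Let $p=2$ and let Assumption \ref{A1} hold. Fix a sequence of sizes with $M\to\infty$ and with $N$ either constant or tending to infinity. For Lebesgue-almost every parameter value satisfying Assumption \ref{A4}, $(\hat\xi_1-\xi_1^0)D_1^{-1}$ does not converge in distribution to $\mathcal N_2(0,2\sigma^2\Sigma_1)$.
\end{theorem}
\noindent Both theorems are proved in Appendix B.

The effect is visible in Table 8 of \cite{GKM}. For $M=N=100$ and $\sigma=0.1$, the mean squared error of $\hat\alpha_1$ is $6.32\times10^{-7}$, against an asymptotic variance of $9.37\times10^{-10}$. Nearly all of it is squared bias.

\section{Concluding Remarks}\label{end}
Both halves of the proof use one consequence of \eqref{avg}: a fixed chirp multiplied by an envelope of integral zero is asymptotically orthogonal to every fixed chirp. This forces the envelope of a best fit to be asymptotically constant, which gives consistency. It also shows that projecting out the amplitudes merely centres $t$ and $t^2$, which gives the covariance.

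We have not classified the multiple-component models that violate Assumption \ref{A4}. Nor have we treated the part of Theorem 7 of \cite{GKM} that concerns fitting more than $p$ components.

\section*{Appendix A}
Two deterministic lemmas precede the proofs. The first reduces consistency, with its rate, to a comparison of fixed parameter values.

\begin{lemma}\label{key}
Let $S$ be a finite sum of fixed 2-D chirps, and let $\xi^0\in(0,\pi)^2$ differ from the centre. Suppose that every fixed $\xi\in[0,\pi]^2$ other than $\xi^0$ and its mirror image satisfies
\begin{equation}\label{sep}
\liminf\,(\|P_{\xi^0}S\|^2-\|P_\xi S\|^2)>0 .
\end{equation}
Let $\hat\xi\in[0,\pi]^2$ be the nearer to $\xi^0$ of its mirror pair, with $\|P_{\hat\xi}S\|\ge\|P_{\xi^0}S\|-o(1)$. Then $(\hat\xi-\xi^0)D^{-1}\to0$.
\end{lemma}
\begin{proof}
It suffices to find, within any subsequence, a further one along which the conclusion holds. By \eqref{sep}, the norm of $\hat S=P_{\hat\xi}S$ stays away from zero. So does the inner product of some column of $S$ with some unit vector of $V_{\hat\xi}$. By Lemma \ref{env} and summation by parts, Lemma \ref{weyl} applies to one of the points $\hat\xi\pm\xi_k$, where the $\xi_k$ are the column parameters of $S$. Along a subsequence, then, $\hat\xi=\xi+uD$ with $\xi$ fixed and $u$ convergent.

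By Lemma \ref{env}, the columns of $\hat S$ are $\re(w_ne_\xi)$ for envelopes $w_n$. Replace each $w_n$ by the constant $\int w_n$ to obtain an array $\tilde S$ with columns in $V_\xi$. By \eqref{avg}, $\ip{S-\tilde S}{\hat S-\tilde S}\to0$. Pythagoras' theorem gives
\begin{equation}\label{pyth}
\|S-P_\xi S\|^2+\|\hat S-\tilde S\|^2\le\|S-\hat S\|^2+o(1)\le\|S-P_{\xi^0}S\|^2+o(1).
\end{equation}
By \eqref{sep} and the choice within the mirror pair, $\xi=\xi^0$.

The columns of $\hat S$ are therefore $\re(a_ne^{i\theta_u}e_{\xi^0})$, and the constants $a_n$ are bounded by \eqref{gram}. So we may take $w_n=a_ne^{i\theta_u}$ above. Since $N^{-1}\sum|a_n|^2\ge\|\hat S\|^2$, \eqref{pyth} and \eqref{gram} give
\[
o(1)=\|\hat S-\tilde S\|^2\ge\lambda(\xi^0)\,\|\hat S\|^2\Big(1-\Big|\int e^{i\theta_u}\Big|^2\Big)+o(1).
\]
Hence the limit of $\theta_u$ is constant, that is, $u\to0$.
\end{proof}

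\begin{lemma}\label{ident}
For $p=1$, Assumptions \ref{A2} and \ref{A3} imply \eqref{sep}.
\end{lemma}
\begin{proof}
By \eqref{gram}, $\|P_{\xi^0}S\|=\|S\|$ stays away from zero. If both $\xi\pm\xi^0$ are irrational, then $\|P_\xi S\|\to0$ by Lemma \ref{env} and \eqref{avg}. So suppose that one of them, $\eta$, is rational.

\emph{Case 1: $\xi^0$ is irrational.} Then $2\xi$ and the other of $\xi\pm\xi^0$ are irrational. By \eqref{avg}, the real and imaginary parts of $\sqrt2e_\xi$ are asymptotically orthonormal, and
\begin{equation}\label{limit}
\|P_\xi S\|^2\to\tfrac12|c^0|^2|g(\eta)|^2 .
\end{equation}
This is largest exactly when $e_\eta\equiv1$, that is, when $\xi$ is $\xi^0$ or its mirror image.

\emph{Case 2: $\xi^0$ is rational.} Then $e_\xi$ and $e_{\xi^0}$ have a common period. Suppose first that $V_{\xi^0}\not\subset V_\xi$ on one period. Some linear functional on that period vanishes on $V_\xi$ and sends $\re(ce_{\xi^0})$ to $\re(ac)$, with $a\ne0$. Applying it to each complete period of each column gives
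\[
C\|S-P_\xi S\|^2\ge\frac1N\sum_n\{\re(ac^0e_{\zeta^0}(n))\}^2\ge\frac{|ac^0|^2}2\Big(1-\Big|\frac1N\sum_ne_{2\zeta^0}(n)\Big|\Big).
\]
As $\zeta^0$ is not the centre, the last bracket is positive for each $N\ge3$ and has a positive limit. This proves \eqref{sep}.

If instead $V_{\xi^0}\subset V_\xi$, then $e_{\xi^0}(m)$ is a fixed real-linear function of $e_\xi(m)$ for all $m\in\Z$. Taking $2\times2$ determinants at the pairs $(m-1,m)$ and $(-m,m)$ gives, for a real constant $d$,
\[
\sin(\alpha^0-\beta^0+2\beta^0m)=d\sin(\alpha-\beta+2\beta m),\qquad\sin2\alpha^0m=d\sin2\alpha m .
\]
A non-zero sinusoid of frequency $\omega$ determines $\cos\omega$, since $x_{m+1}+x_{m-1}=2x_m\cos\omega$. The first sinusoid is non-zero because $\xi^0$ is not the centre. So $\beta=\beta^0$, after replacing $\xi$ by its mirror image if necessary. If $\beta^0\ne\pi/2$, comparing phases gives $\alpha=\alpha^0$. If $\beta^0=\pi/2$, the second sinusoid is non-zero, and $\alpha\in\{\alpha^0,\pi-\alpha^0\}$. Thus $\xi$ is $\xi^0$ or its mirror image.
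\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}:}
If $R(\xi)\le R(\xi^0)$, then $\|P_\xi S\|\ge\|P_{\xi^0}S\|-2\sup_\eta\|P_\eta X\|$. On the almost sure event of Lemma \ref{noise}, Lemmas \ref{key} and \ref{ident} apply along every sequence of sizes. They show that, up to mirror images, all such $\xi$ have the form $\xi^0+uD$ with $u\to0$. By \eqref{gram}, $R(\xi^0+uD)$ is continuous on $|u|\le1$ for large $M$, so the minimum is attained. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}:}
Put $\varepsilon=(MN)^{-1/2}$ and $\hat u=(\hat\xi-\xi^0)D^{-1}$. For $|u|\le1$ let
\[
P(u)=P_{\xi^0+uD},\qquad F(u)=\ip{P(u)Y}{Y},\qquad G_j=\partial_jP(0)\,S\quad(j=1,2).
\]

\emph{The noise.} We have $P=Z(Z^\top Z)^{-1}Z^\top$, where the columns of $Z(u)$ are the real and imaginary parts of $M^{-1/2}e^{i\theta_u}e_{\xi^0}$. The entries of $Z$ and of its derivatives are $O(M^{-1/2})$, and $(Z^\top Z)^{-1}$ is bounded by \eqref{gram}. So each partial derivative $Q$ of $P$, of order one, two or three, has $\tr Q^2\le C$. Also $\tr Q=0$, because $\tr P=2$. At a non-random $u$, the forms $x^\top Qx$ in the $N$ columns $x$ of $X$ are thus independent and centred, with bounded variance. Computing variances gives
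\begin{equation}\label{small}
\ip{QX}{X}=O_p(M^{-1}N^{-1/2})=o_p(\varepsilon),\qquad \ip{W}{X}=O_p(\varepsilon\|W\|)\ \text{ for non-random }W.
\end{equation}

\emph{The linear equation.} The identity $\ip{P(u)S}{S}=\|S\|^2-\|(P(u)-P(0))S\|^2$ and \eqref{small} give
\begin{equation}\label{score}
\partial_jF(0)=2\ip{G_j}{X}+o_p(\varepsilon),\qquad\partial_j\partial_lF(0)=-2\ip{G_j}{G_l}+o_p(1).
\end{equation}
The third derivatives of $F$ are bounded by $C\|Y\|^2=O_p(1)$. By Theorem \ref{T1}, $\hat u\to0$ and eventually $\nabla F(\hat u)=0$. Therefore
\begin{equation}\label{lin}
\sum_{l=1}^2\{\ip{G_j}{G_l}+o_p(1)\}\,\hat u_l=\ip{G_j}{X}+o_p(\varepsilon).
\end{equation}

\emph{The covariance.} Let $S(u)$ be $S$ with $\xi^0+uD$ in place of $\xi^0$. Let $T$ be $S$ with $ic^0$ in place of $c^0$, and put $\tau_j(t)=t^j-1/(j+1)$. Differentiating the identity $P(u)S(u)=S(u)$ gives
\[
G_j=(I-P(0))(t^jT)=(I-P(0))(\tau_jT)=\tau_jT+o(1),
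\]
uniformly over the entries. The second equality holds because $P(0)T=T$. The third follows from \eqref{avg} and $\int\tau_j=0$. By \eqref{avg} again, $\ip{G_j}{G_l}=\|T\|^2H_{jl}+o(1)$, where
\[
H=\Big(\int\tau_j\tau_l\Big)_{j,l}=\begin{bmatrix}1/12&1/12\\1/12&4/45\end{bmatrix},\qquad H^{-1}=|c^0|^2\Sigma .
\]
The entries of $G_j$ are bounded, and $\|T\|$ stays away from zero by \eqref{gram}. By Lindeberg's theorem, the vector with coordinates $\ip{G_j}{X}/(\varepsilon\|T\|)$ tends in distribution to $\mathcal N_2(0,\sigma^2H)$. Then \eqref{lin} gives $\|T\|\hat u/\varepsilon\xrightarrow{d}\mathcal N_2(0,\sigma^2H^{-1})$. This is the theorem, since $\|T\|^2=|c^0|^2\kappa_{MN}/2$. The assertions on $\kappa_{MN}$ follow from \eqref{avg}. \qed

\section*{Appendix B}
\noindent\textbf{Proof of Theorem \ref{T3}:}
Suppose inductively that, almost surely, $Y_k=S+X+o(1)$ uniformly over the entries, where $S=\sum_{j\ge k}S_j$. For fixed $\xi$, at most one of the points $\xi\pm\xi_j^0$, $j\ge k$, is rational. If none is, then $\|P_\xi S\|\to0$. If $\eta=\xi\pm\xi_j^0$ is, then $\|P_\xi S\|^2\to\frac12|c_j^0|^2|g(\eta)|^2$, as in \eqref{limit}. Since $|c_k^0|$ is the largest remaining modulus, \eqref{sep} holds at $\xi_k^0$. As in Theorem \ref{T1}, Lemmas \ref{noise} and \ref{key} give $\hat u_k\to0$. Transposing gives $\hat v_k\to0$.

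The two regressors of Step 2 thus differ from the true ones by $o(1)$, uniformly. By \eqref{avg}, their Gram matrix tends to $I/2$, and their inner products with $S_j$, $j>k$, tend to zero. Their inner products with $X$ tend to zero by Lemma \ref{noise}. So $\hat c_k\to c_k^0$ and the fitted component is $S_k+o(1)$, which completes the induction. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T4}:}
Stars refer to the noise-free run, to which the preceding proof also applies. Suppose inductively that $(\hat c_s,\hat u_s,\hat v_s)-(c_s^*,u_s^*,v_s^*)=O_p(\varepsilon)$ for $s<k$. By the mean value theorem, $Y_k=Y_k^*+X+\Delta$, where, uniformly over the entries,
\[
\Delta(m,n)=\varepsilon\sum_{s<k}\re\{r_s(m/M,n/N)\,e_{\xi_s^0}(m)e_{\zeta_s^0}(n)\}+o_p(\varepsilon).
\]
Here the $r_s$ are quadratic polynomials with $O_p(1)$ coefficients.

Define $P$, $F$ and $G_j$ as in Appendix A, from $\xi_k^0$, $Y_k$ and $S_k$. By \eqref{avg} and Assumption \ref{A4}, $\ip{G_j}{\Delta}=o_p(\varepsilon)$. Let $Q$ be a first or second derivative of $P$. Each term of $Q$ ends in $Z^\top$ or a derivative of $Z^\top$, so \eqref{avg} also gives $\|Q(0)S_s\|\to0$ for $s\ne k$. Since $u_k^*\to0$, the matrix $Q^*=Q(u_k^*)$ satisfies $\|Q^*Y_k^*-Q(0)S_k\|\to0$. Moreover $\E\|Q^*X\|^2\le C/M$ and $\|\Delta\|=O_p(\varepsilon)$. Together with \eqref{small}, these bounds give
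\[
\ip{Q^*Y_k}{Y_k}=\ip{Q^*Y_k^*}{Y_k^*}+2\ip{Q(0)S_k}{X+\Delta}+o_p(\varepsilon).
\]
For a first derivative, the first term on the right is zero, because $u_k^*$ maximises the noise-free criterion. For a second derivative, it is $\ip{Q(0)S_k}{S_k}+o(1)$. So \eqref{score} holds for the derivatives of $F$ at $u_k^*$, and \eqref{lin} holds for $\hat u_k-u_k^*$. The limit law follows as before, with $\kappa_{MN}\to1$.

In particular $\hat u_k-u_k^*=O_p(\varepsilon)$, and likewise $\hat v_k-v_k^*=O_p(\varepsilon)$. Finally, $\hat c_k=L(\hat u_k,\hat v_k)Y_k$, where the least squares map $L(u,v)$ and its first derivatives have bounded operator norm near zero. Hence $\hat c_k-c_k^*=L(u_k^*,v_k^*)(X+\Delta)+O_p(\varepsilon)$, which is $O_p(\varepsilon)$ by \eqref{small}. This completes the induction. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T5}:}
Fix the first component, with $\xi_1^0$ irrational, and let $Q=\partial_1P(0)$. If the stated convergence holds, then Theorem \ref{T4} forces $u_1^*=o(\varepsilon)$. The noise-free criterion is stationary at $u_1^*$ and has a bounded Hessian, so its gradient at zero is $o(\varepsilon)$. Since $\ip{QS_1}{S_1}=0$, this gives
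\begin{equation}\label{bias}
2\re(c_2^0f)+\varepsilon^{-1}\ip{QS_2}{S_2}\to0,\qquad f=\varepsilon\sum_{m,n}G_1(m,n)\,e_{\xi_2^0}(m)e_{\zeta_2^0}(n).
\end{equation}
By Fubini's theorem, it suffices to show that \eqref{bias} holds only for a null set of $(c_2^0,\xi_2^0,\zeta_2^0)$.

Suppose not. The left side of \eqref{bias} is a polynomial of degree at most two in $(A_2^0,B_2^0)$, with linear part $2\re(c_2^0f)$. If such polynomials tend to zero on a set of positive measure, so do their coefficients. Hence $f\to0$ on a set $\Omega$ of $(\xi_2^0,\zeta_2^0)$ of positive measure.

Regard $|f|^2$ as a trigonometric polynomial on $[0,2\pi]^4$. Its mean is $\|G_1\|^2\to|c_1^0|^2/24$. Its frequencies are $(m-m',m^2-m'^2,n-n',n^2-n'^2)$. The first two coordinates determine $(m,m')$ when $m\ne m'$, and similarly for the last two. So its non-constant terms comprise at most $M^2N^2$ with coefficients $O(1/MN)$, at most $M^2$ with coefficients $O(1/M)$, and at most $N^2$ with coefficients $O(1/N)$.

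Thus $|f|^2$ is bounded in $L^2$, and a subsequence converges weakly. If $N\to\infty$, the limit is the constant $|c_1^0|^2/24$. If $N$ is constant, the limit is a non-negative trigonometric polynomial with that mean. In both cases its integral over $\Omega$ is positive. But boundedness in $L^2$ and $f\to0$ on $\Omega$ give $\int_\Omega|f|^2\to0$, a contradiction. \qed

\end{document}
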